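# The Global Convergence Rate of Modified Broyden Algorithms Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pu and Tian proved that their modified Broyden algorithms converge globally without convexity. Their argument gives a gradient of norm below $\varepsilon$ within $O(\varepsilon^{-4})$ iterations. We lower this exponent for the modified BFGS algorithm. We also lower it for the other members of the class, DFP included, when the steps are exact and the matrices $R_k$ in the correction are multiples of one matrix. Let the objective be bounded below and have a Lipschitz gradient. Under the Wolfe conditions the exponent is $3$. With first-minimizer exact searches, bounded steps and a Hölder Hessian of exponent $\beta-1\in(0,1]$, it is $2+2/\beta$, with an extra logarithmic factor when $\beta=2$. Examples in two variables show that no choice of the parameters improves these exponents.

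## 1. Introduction

The Broyden algorithms for the problem

$$\min\{f(x);\ x\in \mathbb R^n\},\qquad n\ge2, \tag{1.1}$$

are best understood when $f$ is convex. Classical convergence theorems are due to Powell (1971) and to Byrd, Nocedal and Yuan (1987). Explicit global rates for BFGS are given by Rodomanov (2024) and by Jin, Jiang and Mokhtari (2024) for uniformly convex functions, and by Ding, Jin, Yang and Zhou (2026) for convex functions. Without convexity the algorithms can fail, as Dai (2002), Mascarenhas (2004) and Diao (2026) show.

Pu and Tian (1994) prevent this failure by a rank-one correction. With exact searches, a Lipschitz gradient and bounded level sets, their Theorem 2.1 shows that the gradients tend to zero. Pu, Gui and Tian (2004) treat inexact searches for related algorithms with a revised direction. The rate theorems of both papers require uniform convexity. For nonconvex functions, the only bound we know for the algorithms of Pu and Tian is the $O(\varepsilon^{-4})$ implicit in the proof of their Theorem 2.1. This paper improves that bound and determines when the improvement is sharp.

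The algorithms start from a point $x_1$ and a positive definite matrix $B_1$. Write $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$, $H_k=B_k^{-1}$ and $y_k=g_{k+1}-g_k$. As long as the gradients do not vanish, put

$$x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kH_kg_k,\qquad \alpha_k>0, \tag{1.2}$$

$$\tilde B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi_k(s_k^TB_ks_k)v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.3}$$

For $k\ge2$ the matrix $\tilde H_k=\tilde B_k^{-1}$ is corrected to

$$H_k=\tilde H_k+z_kz_k^T,\qquad z_k=\Big(\frac{\|Q_k\tilde H_kg_k\|}{g_k^TR_kg_k}\Big)^{1/2}R_kg_k. \tag{1.4}$$

Here $\phi_k\in[0,1]$, and $Q_k,R_k$ are symmetric with eigenvalues in $[q,r]$, $q>0$. We use the notation

$$\gamma_k=\|g_k\|,\qquad \gamma_k^*=\min_{j\le k}\gamma_j,\qquad \tau_k=-g_k^Ts_k,\qquad \omega_k=\frac{\tau_k}{\|s_k\|},\qquad \Delta=f_1-\inf f.$$

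Two kinds of line search are considered. Both keep the matrices positive definite.

* **(W)** $f_k-f_{k+1}\ge c_1\tau_k$ and $y_k^Ts_k\ge(1-c_2)\tau_k$, where $0<c_1<1$ and $0\le c_2<1$. These are the Wolfe conditions.
* **(E)** $g_{k+1}^Ts_k=0$, and $f$ does not increase along the segment from $x_k$ to $x_{k+1}$. The first stationary point and the first local minimizer on the ray both qualify.

The upper bounds are proved in the following two cases.

* **(A)** $\phi_k=0$ for all $k$ (modified BFGS), with arbitrary $Q_k$ and $R_k$.
* **(B)** $g_{k+1}^Ts_k=0$ for all $k$, and the $R_k$ are multiples of one matrix, with arbitrary $\phi_k$ and $Q_k$.

The matrices $R_k$ in the numerical tests of Pu and Tian are of the form required in (B).

Section 2 establishes a trace and determinant inequality in these two cases. For $f$ bounded below with a Lipschitz gradient, Section 3 deduces $\sum(\gamma_k^*)^3<\infty$ under (W). Section 4 treats (E), assuming in addition bounded steps and a Hölder Hessian. Section 5 gives lower bounds, valid for every member of the class. They match the upper bounds under (W), and under (E) for Hölder exponents in $(0,1]$, apart from a logarithm at exponent $1$. Section 6 contains an example and a discussion of what remains open.

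## 2. Several Estimates Without Convexity

Sections 2–4 use the following assumption.

1. The function $f$ is bounded below, and $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'$.

If the initial level set is bounded, local versions of our smoothness assumptions suffice. Indeed, $f$ can then be multiplied by a smooth cutoff equal to $1$ on a ball containing that set, without affecting the run.

Put

$$K=\frac rq,\qquad c=\frac{q^2}{1+qr},\qquad \varepsilon_0=\min\Big\{1,\frac1{c\,\mathrm{cond}(B_1)}\Big\}.$$

We first recall the angle estimate of Pu and Tian. For $k\ge2$ let $\xi=\|Q_k\tilde H_kg_k\|$. Then $H_kg_k=\tilde H_kg_k+\xi R_kg_k$, so $g_k^TH_kg_k\ge\xi q\gamma_k^2$ and $\|H_kg_k\|\le\xi(q^{-1}+r\gamma_k)$. Hence $\omega_k\ge q^2\gamma_k^2/(1+qr\gamma_k)$. Since also $\omega_1\ge\gamma_1/\mathrm{cond}(B_1)$,

$$\omega_k\ge c\,\gamma_k\min\{\gamma_k,\varepsilon_0\}\qquad(k\ge1). \tag{2.1}$$

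Under (W), (E) or global minimization on the ray, the usual decrease estimate bounds $f_k-f_{k+1}$ below by a constant times $\omega_k^2/L$. Thus

$$\sum_k\gamma_k^4<\infty. \tag{2.2}$$

To go beyond (2.2) we must use the matrices as well as the angles.

For $B$ positive definite, $g\ne0$ and $\lambda>0$, define

$$\hat B=B-\frac{gg^T}{g^TB^{-1}g},\qquad J(B,g)=\frac{g^TB^{-1}g}{\|g\|^2}\det B,$$

$$\Psi_\lambda(B)=\frac{\operatorname{tr}B}\lambda-\ln\det\frac B\lambda,\qquad \psi_\lambda(B,g)=\frac{\operatorname{tr}\hat B}\lambda-\ln\frac{J(B,g)}{\lambda^{n-1}}.$$

The function $\Psi_\lambda$ is the potential of Byrd and Nocedal (1989). Ding et al. (2026) use it with $\lambda=L$ for convex functions. We work with the reduced form $\psi_\lambda$ and let $\lambda$ grow as the gradient falls.

The matrix $\hat B$ is positive semidefinite, and it is the only singular matrix of the form $B-tgg^T$. The quadratic forms of $B$ and $\hat B$ agree on $g^\perp$. By Cramer's rule, $J(B,g)$ is the determinant of this restricted form. Applying $t-\ln t\ge1$ to its eigenvalues gives $\psi_\lambda\ge n-1$. Consequently

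$$0<\psi_{\lambda'}\le\psi_\lambda+(n-1)\ln\frac{\lambda'}\lambda\le\frac{\lambda'}\lambda\psi_\lambda\qquad(\lambda'\ge\lambda). \tag{2.3}$$

The first lemma shows that the cost of a correction is bounded in terms of its direction alone.

**Lemma 2.1.** *Let $A$ be positive definite, and let $g,z\neq0$ satisfy $\|z\|^2\|g\|^2\le K_0(g^Tz)^2$. Then $B=(A^{-1}+zz^T)^{-1}$ satisfies*

$$\psi_\lambda(B,g)\le\Psi_\lambda(A)+\ln K_0.$$

*Proof.* Put $a=z^TAz$ and $b=\lambda\|z\|^2$. We have $B=A-Azz^TA/(1+a)$, $\det B=\det A/(1+a)$ and $\|Az\|^2\ge a^2/\|z\|^2$. Therefore

$$\Psi_\lambda(B)-\Psi_\lambda(A)\le\ln(1+a)-\frac{a^2}{b(1+a)}\le\ln(1+b).$$

The last inequality is clear for $a\le b$. For $a>b$ it follows from

$$\ln\frac{1+a}{1+b}\le\frac a{1+b}=\frac ab\cdot\frac b{1+b}\le\frac ab\cdot\frac a{1+a}.$$

Let $t=\|g\|^2/(\lambda g^TB^{-1}g)$. By definition $\psi_\lambda(B,g)=\Psi_\lambda(B)-t+\ln t$. Also $tb\le K_0$, because $g^TB^{-1}g\ge(g^Tz)^2$. Since $K_0\ge1$,

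$$\psi_\lambda(B,g)-\Psi_\lambda(A)\le\ln(t+K_0)-t\le\ln K_0.\qquad\square$$

With exact searches, Dixon (1972) reduces the unmodified Broyden algorithms to BFGS. His theorem does not apply here, since the size of $z_k$ depends on $\phi_{k-1}$. The next lemma takes its place.

**Lemma 2.2.** *Let $A$ be positive definite, $e=g/\|g\|$, $a>0$ and $b\ge0$. Then $B=((A+bee^T)^{-1}+aee^T)^{-1}$ satisfies $\psi_\lambda(B,g)\le\Psi_\lambda(A)$.*

*Proof.* Put $\theta=1/(1+ab)$, $P=I-(1-\theta)ee^T$ and $Z=(A^{-1}+\theta aee^T)^{-1}$. For positive definite $X$, the Sherman–Morrison formula gives

$$x^T(X^{-1}+aee^T)^{-1}x=\min_t\{(x-te)^TX(x-te)+t^2/a\}.$$

Take $X=A+bee^T$ and substitute $t=(1-\theta)e^Tx+t'$. Then $x-te=Px-t'e$, and

$$b(e^Tx-t)^2+\frac{t^2}a=\frac{t'^2}{\theta a}+\theta b(e^Tx)^2.$$

Minimizing over $t'$ yields

$$B=PZP+\theta b\,ee^T.$$

So the forms of $B$ and $Z$ agree on $g^\perp$, and $J(B,g)=J(Z,g)$. The matrix $P\hat ZP$ is singular and differs from $B$ by a multiple of $ee^T$. Hence it equals $\hat B$, and

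$$\operatorname{tr}\hat B=\operatorname{tr}\hat Z-(1-\theta^2)e^T\hat Ze\le\operatorname{tr}\hat Z.$$

Thus $\psi_\lambda(B,g)\le\psi_\lambda(Z,g)$. Now apply Lemma 2.1 to $Z$ with $K_0=1$. $\square$

Let $S=I$ in case (A) and $S=(R_2/r)^{1/2}$ in case (B). Write $\psi_k(\lambda)=\psi_\lambda(SB_kS,Sg_k)$. Since $K^{-1}I\preceq S^2\preceq I$,

$$\psi_1(\lambda)\le\frac{\operatorname{tr}B_1}\lambda+(n-1)\ln(K\lambda\|H_1\|). \tag{2.4}$$

**Lemma 2.3.** *In cases (A) and (B), if $y_k^Ts_k>0$ and $g_{k+1}\ne0$, then for every $\lambda>0$*

$$\psi_{k+1}(\lambda)-\psi_k(\lambda)\le\frac{\|y_k\|^2}{\lambda\,y_k^Ts_k}+\ln\frac{K\lambda\tau_k^2}{\gamma_k^2\,y_k^Ts_k}. \tag{2.5}$$

*Proof.* The BFGS update of $B_k$ is $A=\hat B_k+y_ky_k^T/y_k^Ts_k$. Since $s_k^TB_ks_k=\tau_k^2/g_k^TH_kg_k$,

$$\det A=\frac{y_k^Ts_k}{s_k^TB_ks_k}\det B_k=\frac{\gamma_k^2\,y_k^Ts_k}{\tau_k^2}J(B_k,g_k).$$

Hence

$$\Psi_\lambda(A)=\psi_\lambda(B_k,g_k)+\frac{\|y_k\|^2}{\lambda\,y_k^Ts_k}+\ln\frac{\lambda\tau_k^2}{\gamma_k^2\,y_k^Ts_k}. \tag{2.6}$$

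In case (A), Lemma 2.1 applies to $B_{k+1}$ with $K_0=K$, because

$$\|Rg\|^2\|g\|^2\le r(g^TRg)\|g\|^2\le K(g^TRg)^2$$

for $R=R_{k+1}$ and $g=g_{k+1}$. With (2.6) this gives (2.5).

In case (B), change variables by $x=Sx'$. This replaces $B,g,y,s,z$ by $SBS,Sg,Sy,S^{-1}s,S^{-1}z$, and it preserves (1.2), (1.3), $\tau_k$ and $y_k^Ts_k$. The new $z_{k+1}$ is parallel to the new $g_{k+1}$. Exactness gives $v_k=g_{k+1}/\tau_k$. So Lemma 2.2 and (2.6) apply in the new variables. Finally use $\|Sy_k\|\le\|y_k\|$ and $\|Sg_k\|^2\ge\gamma_k^2/K$. $\square$

Call $\varepsilon_1,\dots,\varepsilon_N$ a *minorant* of the run if $g_1,\dots,g_{N+1}$ are nonzero and

$$\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_N>0,\qquad \varepsilon_k\le\gamma_k.$$

One example is $\varepsilon_k=\min\{\varepsilon_0,\gamma_k^*\}$. Given a minorant and $\Lambda>0$, put

$$\lambda_k=\Lambda/\varepsilon_k,\qquad d_k=\psi_k(\lambda_k)-\psi_{k+1}(\lambda_k).$$

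Let $a_k>0$ be weights such that $a_k/\varepsilon_k$ is nonincreasing. By (2.3), $a_{k+1}\psi_{k+1}(\lambda_{k+1})\le a_k\psi_{k+1}(\lambda_k)$. Summation gives

$$\sum_{k=1}^Na_kd_k\le a_1\psi_1(\lambda_1). \tag{2.7}$$

## 3. The Global Rate Under the Wolfe Conditions

Here assumption 1 holds, the steps satisfy (W), and we are in case (A) or (B).

**Theorem 3.1.** *Put*

$$\Lambda=\frac L{c\sqrt K},\qquad C_1=\frac{2\sqrt K}{c\,c_1(1-c_2)}.$$

*Under the assumptions of this section, every minorant satisfies*

$$\sum_{k=1}^N\varepsilon_k^3\le C_1L\Delta+\varepsilon_1^3\,\psi_1(\Lambda/\varepsilon_1). \tag{3.1}$$

*In particular, an infinite run has $\sum(\gamma_k^*)^3<\infty$ and $\gamma_k^*=o(k^{-1/3})$. If $0<\varepsilon\le\varepsilon_0$, $N\ge1$ and $\gamma_{N+1}^*\ge\varepsilon$, then*

$$N\le\frac{C_1L\Delta}{\varepsilon^3}+\frac{\varepsilon\operatorname{tr}B_1}\Lambda+(n-1)\ln\frac{K\Lambda\|H_1\|}\varepsilon. \tag{3.2}$$

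*Proof.* By (2.1), $\|y_k\|\le L\tau_k/\omega_k\le L\tau_k/(c\gamma_k\varepsilon_k)$. Using (2.5), (W) and $\ln t\le t-1$, we obtain

$$1-d_k\le\frac{\tau_k}{(1-c_2)\varepsilon_k\gamma_k^2}\Big(\frac{L^2}{c^2\Lambda}+K\Lambda\Big)\le C_1L\,\frac{f_k-f_{k+1}}{\varepsilon_k\gamma_k^2}.$$

Multiply by $\varepsilon_k^a$, where $a\ge1$, and apply (2.7). Since $\varepsilon_k\le\gamma_k$,

$$\sum_{k=1}^N\varepsilon_k^a\le\varepsilon_1^a\psi_1(\lambda_1)+C_1L\sum_{k=1}^N(f_k-f_{k+1})\gamma_k^{a-3}. \tag{3.3}$$

The choice $a=3$ gives (3.1). Taking $\varepsilon_k=\min\{\varepsilon_0,\gamma_k^*\}$ gives the summability, and monotonicity then gives $k(\gamma_k^*)^3\to0$. Taking $\varepsilon_k=\varepsilon$ and using (2.4) gives (3.2). $\square$

The leading term of (3.2) depends on neither $n$ nor $B_1$. For an individual analytic function the rate is better still.

**Corollary 3.1.** *Let $f$ be real analytic with a bounded initial level set. Every infinite run satisfying (W) in case (A) or (B) has $\sum(\gamma_k^*)^a<\infty$ for some $a<2$.*

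*Proof.* By the inequality of Łojasiewicz (1963), each point $\bar x$ has a neighbourhood on which $|f(x)-f(\bar x)|^\theta\le C\|g(x)\|$, for some $C$ and some $\theta\in(0,1)$. On the compact set of cluster points, $f$ equals $f_\infty=\lim f_k$. A finite cover therefore gives one $\theta<1$ with $(f_k-f_\infty)^\theta\le C\gamma_k$ for all large $k$.

Choose $a\in[1,2)$ with $\theta(3-a)<1$. The last sum in (3.3) is then bounded, by comparison with $\int_0^{f_1-f_\infty}t^{-\theta(3-a)}dt$. $\square$

For a polynomial $f$ of degree $m\geq2$, (E) implies (W) with $c_1=m^{-2}$ and $c_2=0$. To see this, apply Markov's inequality $\max_{[0,1]}|U'|\le2m^2\max_{[0,1]}|U|$ to $U(t)=f(x_k+ts_k)-(f_k+f_{k+1})/2$.

## 4. The Global Rate With Exact Line Search

In general an exact step need not satisfy (W). In this section the steps satisfy (E), we are in case (A) or (B), and two assumptions are added to assumption 1.

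2. $\|s_k\|\le D$ for all $k$. This is automatic if the initial level set is bounded.
3. For some $\beta\in(1,3]$, either $\beta\le2$ and $\nabla^2f$ is Hölder continuous with exponent $\beta-1$, or $\beta>2$ and $\nabla^3f$ is Hölder continuous with exponent $\beta-2$. The Hölder constant is $M>0$.

Put $p=\max\{3,\,2+2/\beta\}$, so that $3\le p<4$. The letter $C$ denotes positive constants depending only on $L,M,\beta,D,\Delta,q,r$ and $\mathrm{cond}(B_1)$. Assumption 1 gives $\gamma_k^2\le2L\Delta$, so (2.1) implies

$$\omega_k\ge\gamma_k^2/C. \tag{4.1}$$

**Lemma 4.1.** *For all $k$,*

$$f_k-f_{k+1}\ge C^{-1}\min\{\tau_k,\ \gamma_k^{2+2/\beta}\}. \tag{4.2}$$

*Proof.* The function $h(t)=-\frac d{dt}f(x_k+ts_k/\|s_k\|)$ is nonnegative on $[0,\|s_k\|]$, and $h(0)=\omega_k$. Let $U$ be its Taylor polynomial at $0$ of degree $\lceil\beta\rceil-1\le2$, and put

$$T=\min\{\|s_k\|,\ (\omega_k/(16M))^{1/\beta}\}.$$

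On $[0,T]$ we have $|h-U|\le MT^\beta\le\omega_k/16$. Every polynomial of degree at most two satisfies $\int_0^TU=\frac T4U(0)+\frac{3T}4U(2T/3)$. Hence

$$f_k-f_{k+1}\ge\int_0^Th\ge\frac{T\omega_k}4-\frac{7T}4\cdot\frac{\omega_k}{16}\ge\frac{T\omega_k}8.$$

Now use (4.1). $\square$

A step may increase the gradient greatly while hardly reducing $f$. The next lemma limits the total effect of such steps.

**Lemma 4.2.** *The numbers $E_k=f_k-f_{k+1}+(\gamma_{k+1}^p-\gamma_k^p)_+$ satisfy $\sum_kE_k\le C$.*

*Proof.* By (4.1), $\tau_k=\omega_k\|s_k\|\ge\gamma_k^2\|y_k\|/C$. Since $\gamma_k\le C$, (4.2) and the definition of $p$ give

$$f_k-f_{k+1}\ge C^{-1}\gamma_k^{p-1}\min\{\|y_k\|,\gamma_k\}.$$

On the other hand,

$$(\gamma_k^p-\gamma_{k+1}^p)_+\le p\gamma_k^{p-1}(\gamma_k-\gamma_{k+1})_+\le p\gamma_k^{p-1}\min\{\|y_k\|,\gamma_k\}.$$

So the decreases of the sequence $\gamma_k^p$ sum to at most $C\Delta$. Its increases sum to at most $C\Delta+\sup_k\gamma_k^p$. $\square$

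**Theorem 4.1.** *Suppose that assumptions 1–3 and (E) hold, in case (A) or (B). If $\beta\ne2$, every minorant satisfies*

$$\sum_{k=1}^N\varepsilon_k^p\le C\big(1+\varepsilon_1^p\,\psi_1(1/\varepsilon_1)\big). \tag{4.3}$$

*If $\beta=2$, the same bound holds for $\sum_{k=1}^N\varepsilon_k^3/(1+\ln(1/\varepsilon_k))$. Thus, as $\varepsilon\to0$, the number of iterations needed to reach $\gamma_k<\varepsilon$ is*

$$O(\varepsilon^{-2-2/\beta})\ \text{ if }\beta<2,\qquad O(\varepsilon^{-3}\ln(1/\varepsilon))\ \text{ if }\beta=2,\qquad O(\varepsilon^{-3})\ \text{ if }\beta>2.$$

*Proof.* Take $\Lambda=1$, and put

$$l_k=1+\ln(1/\varepsilon_k),\qquad h_k=1+(p-3)\ln(1/\varepsilon_k)\le l_k.$$

Since $y_k^Ts_k=\tau_k$, inequality (2.5) reads

$$-d_k\le X_k+\ln Y_k,\qquad X_k=\frac{\varepsilon_k\|y_k\|^2}{\tau_k},\qquad Y_k=\frac{K\tau_k}{\varepsilon_k\gamma_k^2}.$$

From $\|y_k\|\le L\tau_k/\omega_k$ and (4.1) we get

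$$X_k\le C\tau_k\varepsilon_k^{-3},\qquad Y_k\le K\tau_k\varepsilon_k^{-3}. \tag{4.4}$$

Using also $\|y_k\|\le\gamma_k+\gamma_{k+1}$, $t\le1+(t^p-1)_+$ and $\tau_k\le D\gamma_k$, we get

$$X_k\le\frac{L\varepsilon_k\|y_k\|}{\omega_k}\le C\Big(1+\frac{\gamma_{k+1}}{\gamma_k}\Big)\le C(2+E_k\varepsilon_k^{-p}),\qquad \ln Y_k\le Cl_k. \tag{4.5}$$

Choose $\delta\in(0,1]$ so that $C\delta+\ln(K\delta)\le-1$, with $C$ from (4.4). If $\tau_k\le\delta\varepsilon_k^p$, then (4.4) gives $d_k\ge h_k$. If $\tau_k>\delta\varepsilon_k^p$, then (4.2) gives $E_k\varepsilon_k^{-p}\ge1/C$, and we use (4.5). In both cases

$$h_k-d_k\le Cl_kE_k\varepsilon_k^{-p}. \tag{4.6}$$

Multiply by $a_k=\varepsilon_k^p/l_k$. By (2.7) and Lemma 4.2,

$$\sum_{k=1}^N\frac{h_k}{l_k}\,\varepsilon_k^p\le C+\varepsilon_1^p\,\psi_1(1/\varepsilon_1).$$

For $\beta<2$ we have $h_k/l_k\ge p-3>0$, and for $\beta=2$ we have $h_k=1$. This settles these two cases.

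For $\beta>2$ we have $p=3$, $h_k=1$ and $l_k\le C\varepsilon_k^{2/\beta-1}$. Then (4.4), (4.5) and (4.2) give

$$\ln Y_k\le C\varepsilon_k^{-3}\min\{\tau_k,\varepsilon_k^{2+2/\beta}\}\le CE_k\varepsilon_k^{-3}.$$

So (4.6) holds without the factor $l_k$, and the weights $a_k=\varepsilon_k^3$ yield (4.3).

The iteration bounds follow from $\varepsilon_k=\varepsilon$ and (2.4). $\square$

## 5. The Sharpness of the Rates

In this section $n=2$, and neither (A) nor (B) is required. The matrix $B_1$ is arbitrary. The parameters $\phi_k,Q_k,R_k$ may be chosen by any rule that uses the points, function values and gradients already computed at the iterates. Constants $C$ now depend only on $q$, $r$ and a fixed $c_1\in(0,1)$.

**Theorem 5.1.** *There is $\varepsilon_*=\varepsilon_*(q,r)>0$ with the following property. Let $\varepsilon_1\ge\varepsilon_2\ge\dots\ge0$ with $0<\varepsilon_1\le\varepsilon_*$. In each case below there are $f\in C^\infty(\mathbb R^2)$ and an infinite run with $\gamma_k\ge\varepsilon_k$ for all $k$. Every $x_{k+1}$ is both the first stationary point and the first local minimizer on its ray.*

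*(a) Let $\sum\varepsilon_k^3<\infty$ and $L>0$. Then $f$ satisfies assumption 1 with this $L$, every step satisfies (W) for every $c_2$, and*

$$L\Delta\le C\Big(\varepsilon_1^2+\sum\varepsilon_k^3\Big).$$

*(b) Let $1\le\beta\le2$, $p=2+2/\beta$ and $\sum\varepsilon_k^p<\infty$. Then assumptions 1–3 hold with $L,D,M\le C$ (assumption 3 is omitted if $\beta=1$), and*

$$\Delta\le C\Big(\varepsilon_1+\sum\varepsilon_k^p\Big).$$

As in Cartis, Gould and Toint (2010), we prescribe the iterates and then interpolate. The basic pattern, with alternating gradients and turns that halve, is that of the planar orbit of Diao (2026) for the unmodified algorithms. Here the correction (1.4) keeps renewing the turns, by amounts we do not control. We therefore add a steering rule that keeps the path a graph.

*Proof.* In case (a) put $p=3$. Define

$$\eta_1=\varepsilon_1,\qquad \eta_i=\max\{\varepsilon_i,\ \varepsilon_1/i,\ \eta_{i-1}/2\}.$$

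Then $\eta_{i-1}/2\le\eta_i\le\eta_{i-1}$ and $\sum\eta_i=\infty$. Summing $\eta_i^p\le\varepsilon_i^p+\varepsilon_1^pi^{-3}+\eta_{i-1}^p/8$ gives $\sum\eta_i^p\le4\sum\varepsilon_i^p$.

*Step 1: the recurrence.* We shall divide the indices $2,3,\dots$ into consecutive blocks of length 3 or 4. Put $e_1=\eta_1$, and $e_k=\eta_i$ for $k$ in block $i$. Then $e_k\ge\varepsilon_k$. With a large constant $\Theta$ fixed below, let $G_1=0$, let $G_k=\Theta e_k$ at the first index of each block, and let $G_k=e_k$ otherwise.

Rotate the coordinates so that $B_1$ is diagonal. Prescribe $x_1=0$, $g_1=(-\eta_1,0)$, $m_0=m_1=0$ and

$$s_k=\ell_k(1,m_k),\qquad g_{k+1}=(-1)^{k+1}G_{k+1}(-m_k,1). \tag{5.1}$$

The slopes $m_k$ for $k\ge2$ are produced by the algorithm, and the lengths $\ell_k>0$ are given in Step 3. Clearly $g_{k+1}^Ts_k=0$ and $\gamma_k\ge e_k$. Put

$$w_k=-g_k^T(1,m_k),\qquad b_k=(-1)^k(m_{k-1}-m_k).$$

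Then $w_1=\eta_1$, and $w_k=G_kb_k$ for $k\ge2$.

Suppose $w_k>0$. The secant equation gives $y_k^T\tilde H_{k+1}g_{k+1}=0$. We have $y_k^T(1,m_k)=w_k$, and the second component of $y_k$ is $(-1)^{k+1}(G_k+G_{k+1})$. So the vector

$$t=(1,\tilde m),\qquad \tilde m=m_k+\frac{(-1)^kw_k}{G_k+G_{k+1}},$$

satisfies $y_k^Tt=0$ and $g_{k+1}^Tt<0$. Hence $-\tilde H_{k+1}g_{k+1}$ is a positive multiple of $t$. By (1.4), the next direction is a positive multiple of $t-\|Q_{k+1}t\|R_{k+1}g_{k+1}$. Computing its slope gives

$$b_{k+1}=\frac{w_k}{G_k+G_{k+1}}+\kappa_{k+1}G_{k+1},\qquad \kappa_{k+1}=\frac{\|Q_{k+1}t\|\,(-\tilde m,1)R_{k+1}(-m_k,1)^T}{1-\|Q_{k+1}t\|(R_{k+1}g_{k+1})_1}. \tag{5.2}$$

At $m_k=\tilde m=G_{k+1}=0$ the expression for $\kappa_{k+1}$ lies in $[q^2,r^2]$. By uniform continuity there is $\mu=\mu(q,r)\in(0,1]$ such that its denominator is positive and

$$q^2/2\le\kappa_{k+1}\le2r^2\qquad\text{whenever}\qquad |m_k|,\ |\tilde m|,\ G_{k+1}\le\mu. \tag{5.3}$$

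Fix

$$\Theta=\max\{400r^2/q^2,\ 8/\mu\},\qquad \varepsilon_*=\min\{\mu/\Theta,\ 1/(4r^2\Theta^2)\}.$$

*Step 2: steering.* Let $j$ be the first index of block $i$, and put $\zeta_i=(-1)^{j+1}m_{j-1}$. We choose the block lengths so that

$$\tfrac12q^2\Theta\eta_i\le b_j\le\frac{4^{1-i}}\Theta+4r^2\Theta\eta_i\le\frac2\Theta,\qquad -\frac2\Theta\le\zeta_i\le0. \tag{5.4}$$

In the same induction we maintain $|m_k|\le3/\Theta$ and $0<b_k\le3/\Theta$ for $k\ge2$. These bounds make (5.3) applicable at the next index, because $|\tilde m-m_k|\le b_k$ for $k\ge2$, while $|\tilde m|=1/\Theta$ for $k=1$.

For $i=1$, (5.4) follows from $b_2=1/\Theta+\kappa_2\Theta\eta_1$ and $\zeta_1=0$.

Assume (5.4) for block $i$. Then $2r^2\eta_i\le b_j/100$, and (5.2) gives successively

$$\frac{b_{j+1}}{b_j}\in[0.99,1.01],\qquad \frac{b_{j+2}}{b_j}\in[0.49,0.52],\qquad \frac{b_{j+3}}{b_j}\in[0.24,0.27],$$

the last if the block has length 4. The numbers $(-1)^{j+1}m_k$ in the block are obtained from $\zeta_i$ by adding $b_j,-b_{j+1},b_{j+2},-b_{j+3}$ in turn. So the bounds on $m_k$ and $b_k$ hold at each index.

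After three indices we have

$$\zeta':=(-1)^{j+1}m_{j+2}\in[\zeta_i+0.48b_j,\ \zeta_i+0.53b_j].$$

If $\zeta'>0$, end the block. Then $\zeta_{i+1}=-\zeta'\in[-2/\Theta,0]$. Otherwise give the block length 4. Then $\zeta_{i+1}=\zeta'-b_{j+3}\in[\zeta_i,0]$.

At the first index $j'$ of the next block, (5.2) and $\eta_i\le2\eta_{i+1}$ give

$$\tfrac12q^2\Theta\eta_{i+1}\le b_{j'}\le\frac{b_j}4+2r^2\Theta\eta_{i+1}\le\frac{4^{-i}}\Theta+4r^2\Theta\eta_{i+1}.$$

This completes the induction.

It follows that $0<w_k\le3e_k\le1$, and that $w_k\le C(4^{-i}\eta_i+\eta_i^2)$ in block $i$. Therefore, in cases (a) and (b) respectively,

$$\sum w_ke_k\le C\Big(\varepsilon_1^2+\sum\varepsilon_k^3\Big),\qquad \sum w_k^{p/2}\le C\Big(\varepsilon_1+\sum\varepsilon_k^p\Big). \tag{5.5}$$

*Step 3: interpolation.* Fix a smooth nonincreasing function $\rho$ that equals $1$ on $(-\infty,c_1]$, is positive on $(-\infty,1)$ and vanishes on $[1,\infty)$. Define the lengths $\ell_k$ and profiles $\rho_k$ as follows.

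* In case (a), $\ell_k=\sigma e_k$ and $\rho_k=\rho$, with $\sigma>0$ chosen in Step 4.
* In case (b), $\ell_k=1$ and $\rho_k(t)=(1-\delta_k)\rho(t/\delta_k)+\delta_k\rho(t)$, where $\delta_k=w_k^{1/\beta}$.

Put $f_1=0$ and $f_{k+1}=f_k-w_k\ell_k\int_0^1\rho_k$. The data $x_{k+1},f_{k+1},g_{k+1}$ are thus fixed before $Q_{k+1}$ and $R_{k+1}$ are needed, so adaptive rules are covered.

Use coordinates $(u,v)$, and let $u_k$ be the first coordinate of $x_k$. Since $\sum\ell_k=\infty$, the polygon through the $x_k$ is the graph of a function $P$ on $[0,\infty)$. On the strip $u=u_k+t\ell_k$, $0\le t\le1$, define

$$\varphi(u)=f_k-w_k\ell_k\int_0^t\rho_k,\qquad A(u)=\varphi(u)+G_kb_k\ell_k\,t\rho(3t),$$

$$V(u)=P(u)+(-1)^kb_k\ell_k\,t\rho(3t),\qquad F_k(z)=(-1)^kG_k\,z\,\rho(z^2/\ell_k^2-1),$$

$$f(u,v)=A(u)+\rho(3t-1)F_k(v-V(u))+\big(1-\rho(3t-1)\big)F_{k+1}(v-V(u)). \tag{5.6}$$

For $u\le0$ let $f=A(u)$, where $A(0)=0$ and $A'(u)=-w_1\rho(-u/\ell_1)$.

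Near $u=0$ we have $f=-w_1u$. Near $u=u_k$, $k\ge2$, we have $f=A+F_k(v-V)$ on both sides, and $V$ is affine with slope $m_{k-1}$. There $A$ is constant on the right, and $A'$ vanishes to infinite order from the left. Hence $f\in C^\infty$, and its values and gradients at the $x_k$ are the prescribed ones.

On the $k$th segment, $P-V$ vanishes for $t\ge1/3$ and never exceeds $\ell_k$ in absolute value. So (5.6) gives $f(u,P(u))=\varphi(u)$. This function has negative derivative until $x_{k+1}$ is reached. Just beyond $x_{k+1}$ the ray follows the graph of $V$, where $f=f_{k+1}$. Thus $x_{k+1}$ is the first stationary point and the first local minimizer on the ray.

*Step 4: the constants.* On the $k$th strip,

$$f-\varphi=e_k\ell_k\,\Phi_k\big((x-x_k)/\ell_k\big),$$

where $\Phi_k$ and its derivatives up to order three are bounded by $C$. This follows from (5.6), since $G_k,G_{k+1}\le\Theta e_k$, $\ell_{k+1}/\ell_k\in[1/2,1]$ and $|m_k|,b_k\le1$. In particular,

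$$\Delta\le\sum(f_k-f_{k+1})+Ce_1\ell_1.$$

In case (a), $\|\nabla^2f\|\le C/\sigma$, and we take $\sigma=C/L$. We have $\tau_k=w_k\ell_k$ and $c_1\tau_k\le f_k-f_{k+1}\le\tau_k$. So (W) holds, and (5.5) gives the bound on $L\Delta$.

In case (b), $|\varphi''|\le C\delta_k^{\beta-1}$ and $|\varphi'''|\le C\delta_k^{\beta-2}$ on the $k$th strip. Hence, on that strip,

$$|\varphi''(u)-\varphi''(u')|\le C\min\{\delta_k^{\beta-1},\ \delta_k^{\beta-2}|u-u'|\}\le C|u-u'|^{\beta-1}.$$

So $\nabla^2f$ is bounded, and it is uniformly Hölder on each strip and on $u\le0$. It is continuous and the strips have width one, so it is globally Hölder with a constant $C$. Finally $\|s_k\|\le2$ and $f_k-f_{k+1}\le2w_k\delta_k=2w_k^{p/2}$, and (5.5) gives the bound on $\Delta$. $\square$

Theorems 3.1, 4.1 and 5.1 together describe the possible rates in cases (A) and (B). Let $\varepsilon_k$ be a positive nonincreasing sequence with sufficiently small first term.

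* Under assumption 1 and (W), some run has $\gamma_k\ge\varepsilon_k$ for all $k$ **if and only if** $\sum\varepsilon_k^3<\infty$.
* Under assumptions 1–3 and (E) with $1<\beta<2$, the same holds **if and only if** $\sum\varepsilon_k^{2+2/\beta}<\infty$.

The case $\beta=1$ of Theorem 5.1 shows that the exponent in (2.2) cannot be lowered for (E) under assumption 1 alone.

The functions constructed above have unbounded level sets, but this is immaterial for iteration counts. Take $\varepsilon_k=\varepsilon$ for $k\le N=\lfloor\varepsilon^{-p}\rfloor$ and $\varepsilon_k=0$ afterwards, with $L=1$ in case (a). Let $\Xi(t)=\int_0^t(1-\rho)$, and add $\Xi(\|x\|-T)$ to $f$, where $T=1+\max_{k\le N+1}\|x_k\|$. The level sets become bounded and the first $N$ steps are unchanged. The constants $L$ and $\Delta$, and in case (b) also $M$, stay bounded as $\varepsilon\to0$.

## 6. An Example and the Discussion

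The monotonicity in (E) matters. The following example shows what can happen with global minimization on the line.

Let $Q_k=R_k=I$ and $0<m\le1/10$. Put $G=m/(1-m^2)$, $w=Gm$ and $\xi=-\frac12\arcsin(w-w^2)$. Consider

$$f(u,v)=\sin^2u-w^2u+\frac G{\pi m}v^2,\qquad x_k=\Big(k\pi+\xi,\ (-1)^k\frac{\pi m}2\Big).$$

Then $g_k=(-w,(-1)^kG)$, $s_k=\pi(1,-(-1)^km)$ and $g_{k+1}^Ts_k=0$. Choose a positive definite $B_1$ with $B_1s_1=-g_1$. Since $y_k$ is vertical, the next direction is a positive multiple of $(1,0)-g_{k+1}$, and hence of $s_{k+1}$, for every $\phi_k$.

On the $k$th search line, $f$ equals $\sin^2u+\frac w\pi(u-\bar u)^2$ plus a constant, where

$$\bar u=k\pi+\frac\pi2+\xi+\frac{\pi w}2\in\Big(k\pi+\frac\pi2,\ (k+1)\pi\Big).$$

Let $u$ be a global minimizer. Periodicity gives $|u-\bar u|\le\pi/2$. Reflection about $k\pi+\pi/2$ gives $u\ge k\pi+\pi/2$. Comparison with $(k+1)\pi$ gives $\sin^2u\le\pi w/4$. Hence $|u-(k+1)\pi|\le\pi/8$. The function is strictly convex on that interval, so $x_{k+1}$ is the global minimizer on the line.

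Each step lowers $f$ by $\pi w^2\le\pi G^4$, while $\gamma_k\ge G$. Add $\Xi(|u|-(N+2)\pi)$ with $N=\lfloor G^{-4}\rfloor$. The resulting function has bounded level sets and the same first $N$ steps. Its $\Delta$ and its derivatives of each order at least two are bounded independently of $m$. So global minimization can take order $G^{-4}$ steps however smooth $f$ is. Unlike Theorem 5.1, this example uses an initial matrix that depends on $m$.

Our results concern the algorithms (1.2)–(1.4) with $q$ and $r$ fixed. Other methods have smaller worst-case exponents. Steepest descent has exponent $2$, and Jiang, Mokhtari and Patitucci (2024) go below $2$ for Lipschitz Hessians with a different quasi-Newton scheme. Theorem 5.1 shows that no rule for choosing $\phi_k,Q_k,R_k$ closes this gap.

Three questions remain open. We do not know whether the logarithm at $\beta=2$ is needed, or whether the exponent $3$ is sharp for $\beta>2$. Nor do we know whether the upper bounds extend to $\phi_k>0$ with inexact steps or with unrestricted $R_k$.

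## References

[1] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, 26 (1989), 727–739.

[2] R.H. Byrd, J. Nocedal and Y. Yuan, Global convergence of a class of quasi-Newton methods on convex problems, *SIAM J. Numer. Anal.*, 24 (1987), 1171–1190.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.*, 20 (2010), 2833–2852.

[4] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, 13 (2002), 693–701.

[5] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686 (2026).

[6] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009 (2026).

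[7] L.C.W. Dixon, Variable metric algorithms: necessary and sufficient conditions for identical behavior on nonquadratic functions, *J. Optim. Theory Appl.*, 10 (1972), 34–40.

[8] R. Jiang, A. Mokhtari and F. Patitucci, Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods, arXiv:2412.02175 (2024).

[9] Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence rates of BFGS with exact line search, arXiv:2404.01267 (2024).

[10] S. Łojasiewicz, Une propriété topologique des sous-ensembles analytiques réels, in: *Les Équations aux Dérivées Partielles*, CNRS, Paris, 1963, 87–89.

[11] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.*, 99 (2004), 49–61.

[12] M.J.D. Powell, On the convergence of the variable metric algorithm, *J. Inst. Math. Appl.*, 7 (1971), 21–36.

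[13] D. Pu, S. Gui and W. Tian, A class of revised Broyden algorithms without exact line search, *J. Comput. Math.*, 22 (2004), 11–20.

[14] D. Pu and W. Tian, A class of modified Broyden algorithms, *J. Comput. Math.*, 12 (1994), 366–379.

[15] A. Rodomanov, Global complexity analysis of BFGS, arXiv:2404.15051 (2024).
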